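# TIGHT TREEWIDTH BOUNDS FOR EXACT AGGREGATION IN IP COLUMN GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A master problem with identical subproblems is usually solved by requiring certain sums of its variables to be integer. We determine the order of the number of such sums needed for exactness, over all right hand sides, when the rows count the joint values of prescribed groups of subproblem variables. Together with the rows, this number equals the size of the largest state space in the best tree decomposition, up to a factor depending only on the number of subproblem variables. In particular, for every fixed interaction graph of treewidth $w\ge2$, it is $\Theta(k^{w+1})$ as the domain size $k$ grows.

The lower bound is unconditional. It allows arbitrary integer coefficients, and arbitrarily many continuous variables and homogeneous convex constraints. Once side constraints are added it holds for a single instance, and so applies to adaptive branching and split cuts. For 0-1 subproblem variables and graphs of large treewidth $w$, we obtain the weaker bound $2^{w^{\Omega(1)}}$.

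Keywords: Integer Programming, Column Generation, Aggregation, Treewidth

## 1 Introduction

Column generation removes the symmetry between identical subproblems by adding them up, but it then becomes unclear what to branch on. Ryan and Foster [22] gave a rule for set partitioning, and Vanderbeck and Wolsey [27] gave one for general integer columns and right hand sides. The latter authors observed that their rule amounts to declaring certain sums of master variables to be integer. The generic scheme of Vanderbeck [26] and the arc-flow model of Valério de Carvalho [25] have the same form. This leads to a basic question: how many such integer variables does a master need?

We study the question in the following model. The subproblem has variables $y_v$ for $v\in V$, where $|V|=n$, and $y_v$ ranges over a set $D_v$ of $k_v$ values. Put $Y=\prod_vD_v$, and $k(T)=\prod_{v\in T}k_v$ for $T\subseteq V$. A family $\mathcal E$ of nonempty sets covering $V$ describes which variables interact.

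The master has a row $(e,\alpha)$ for each $e\in\mathcal E$ and each $\alpha\in\prod_{v\in e}D_v$, making $m=\sum_ek(e)$ rows. The column $q(y)$ has entry 1 in row $(e,\alpha)$ if $y_e=\alpha$, and entry 0 otherwise. The master is

$$
(P)\qquad Q\lambda=\sum_{y\in Y}q(y)\lambda_y=b,\qquad \lambda\in Z_+^Y .
$$

A zero entry of $b$ forbids the corresponding combination of values. Costs of the form $\sum_ec_e(y_e)$ are determined by $b$, so we omit them.

Any map $\Phi:Y\to Z^r$ defines $r$ aggregated variables $\Phi\lambda=\sum_y\Phi(y)\lambda_y$. We call $\Phi$ *exact* if, for every real $\lambda\ge0$ such that $Q\lambda$ and $\Phi\lambda$ are integer, there is a $\lambda'\in Z_+^Y$ with $Q\lambda'=Q\lambda$. Thus $\lambda$ may remain fractional, provided that it can be disaggregated. Let $\iota$ be the least $r$ for which an exact $\Phi$ exists.

Several familiar problems have this form. Suppose that $y_v$ is the shift worked on day $v$, chosen among $k$ shifts, and that the rows count transitions between consecutive days. Then $\mathcal E$ is a path, and flow decomposition gives $\iota=0$. If the rosters are cyclic, $\mathcal E$ is a cycle. If one also counts transitions between the same weekday in successive weeks, $\mathcal E$ contains a grid.

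When $\mathcal E$ is a triangle, $(P)$ is the planar three-index transportation problem, which De Loera and Onn [7] showed to be universal for integer programming. For general $\mathcal E$ it is the problem of finding a multiway table with given margins.

Dynamic programming always supplies an exact $\Phi$: introduce one integer variable for each state. Formulations of this kind are well known, see Martin et al. [18] and Bienstock and Muñoz [4]. Let $\omega$ be the size of the largest state space in the best tree decomposition. We prove that, for every $\mathcal E$ and all domain sizes,

$$m+\iota=\Theta(\omega),$$

with constants depending only on $n$. For example, cyclic rosters of a fixed length have $O(k^2)$ rows but need $\Theta(k^3)$ integer variables. The $k\times k\times k$ transportation problem needs a constant fraction of its $k^3$ integrality constraints, however they are recombined.

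Reformulations with few integrality constraints have been studied by Bader et al. [2] and Paat et al. [20]. They ask for the whole integer hull in the space of $\lambda$, which is a stronger requirement than exactness. The lower bounds of Cevallos et al. [5] and Schade et al. [23] allow arbitrary mixed integer formulations, but limit the number of constraints. Koana and Kumabe [14] recently showed that high-multiplicity bin packing is fixed-parameter tractable by finding an exact aggregation of bounded size. The case $\iota=0$ is closely related to normality of hierarchical models, see Bernstein and Sullivant [3].

Lower bounds in terms of treewidth are known for other measures. That of Marx [19] for running time is conditional and loses a logarithmic factor in the exponent. Aboulker et al. [1] treat extension complexity, and Komarath et al. [15] obtain the exponent $w+1$ for monotone arithmetic circuits. These results do not bound $\iota$, since the continuous part of our formulations may be arbitrarily large.

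Section 2 states the main theorem and proves the easy upper bound. Section 3 constructs a parity obstruction to disaggregation. Section 4 proves a sunflower theorem for binary codes, which may be of independent interest. In Section 5 we combine the two, and then derive the results for single instances and for graphs. Section 6 treats 0-1 subproblem variables. We close with some limitations and open questions.

## 2 Aggregation by Dynamic Programming

A *tree decomposition* of $\mathcal E$ is a tree whose nodes carry subsets of $V$, called bags. Each $e\in\mathcal E$ must lie in a bag, and the bags containing any given $v$ must form a subtree. We define

$$\omega=\min_{\text{tree decompositions}}\ \max_{\text{bags }T}\ k(T).$$

If $\mathcal E$ is a graph of treewidth $w$ and all $k_v=k$, then $\omega=k^{w+1}$. In general $m\le2^n\omega$.

**Theorem 1** *For every $n$ there is a constant $c_n>0$ such that, for every family $\mathcal E$ covering $n$ variables and all domain sizes,*

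$$c_n\omega-m\ \le\ \iota\ \le\ n\omega .$$

The upper bound is the usual gluing argument.

**Proposition 1** $\iota\le n\omega$.

Proof. Take an optimal decomposition. After merging adjacent nested bags, it has at most $n$ bags. Let $\Phi(y)$ consist of the indicators of $y_T=\alpha$, for all bags $T$ and all $\alpha$.

If $\lambda\ge0$ and $\Phi\lambda$ is integer, then $\Phi\lambda$ specifies a multiset of assignments on each bag. The multisets of adjacent bags have the same restriction to their intersection, so their members can be paired off consistently. Doing this outwards from a root produces a multiset of points of $Y$ with the prescribed restriction to every bag, and hence to every $e\in\mathcal E$. ∎

Lower bounds on $\iota$ also apply to aggregated formulations that do not mention the columns.

**Observation 1.** Let $\mathcal C\subseteq R^m\times R^r\times R^t$ be a convex cone. Suppose that for integer $b$, problem $(P)$ is feasible exactly when $(b,u,u')\in\mathcal C$ for some $u\in Z^r$ and $u'\in R^t$. Then $r\ge\iota$. Indeed, let $\Phi(y)$ be such a vector $u$ for $b=q(y)$. As $\mathcal C$ is closed under nonnegative combinations, $\Phi$ is exact.

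For the lower bound we shall find a set $S\subseteq Y$ over which both $q$ and $\Phi$ have even sums, but for which $\frac12\sum_{y\in S}q(y)$ is not a sum of columns.

## 3 A Parity Obstruction

A *line* in a product set is obtained by fixing all coordinates but one. We first treat the case in which all pairs of variables interact. The additive shares and masks in the second half of the proof are borrowed from secure multiparty computation, see Goldreich et al. [12].

**Proposition 2** *For each $N\ge2$ there are finite sets $\Gamma_1,\dots,\Gamma_N$, a set $\mathcal Z\subseteq\prod_i\Gamma_i$, and a rational-valued function $f(z)=\sum_{i<j}f_{ij}(z_i,z_j)$ such that*

*i) $\mathcal Z$ is defined by constraints that each involve two coordinates,*

*ii) every line contains an even number of points of $\mathcal Z$,*

*iii) on $\mathcal Z$, the function $f$ takes only the values 0 and 1, and it takes the value 1 an odd number of times.*

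Proof. *Step 1: a polynomial.* Work over $\mathbb F_2$, with one indeterminate $X_{ij}=X_{ji}$ for each pair $i\ne j$. Let $\mathcal I_i$ be the ideal generated by the differences $X_{ij}-X_{il}$, and let $t_i$ be any one of the $X_{ij}$ with $j\ne i$. Comparing both $t_i$ and $t_j$ with $X_{ij}$ gives $t_i+t_j\in\mathcal I_i+\mathcal I_j$.

We construct a homogeneous polynomial $g$, of some degree $p\ge1$, with

$$g\equiv t_i^{\,p}\pmod{\mathcal I_i}\qquad\text{for all }i. \tag{1}$$

For $i=1$ alone, take $g=t_1$. Suppose that (1) holds for all $i<j$, and put $h=g+t_j^p$. For each $i<j$ we have $h\in\mathcal I_i+\mathcal I_j$. The ideals are homogeneous, so there is a homogeneous $h_i\in\mathcal I_i$ of degree $p$ with $h_i\equiv h\pmod{\mathcal I_j}$.

Take a power of two $d\ge N$, and set

$$g'=g^d+h^{d-j+1}h_1\cdots h_{j-1}.$$

This is homogeneous of degree $pd$. Modulo $\mathcal I_i$ with $i<j$, it equals $t_i^{pd}$. Modulo $\mathcal I_j$, it equals $g^d+h^d=(g+h)^d=t_j^{pd}$. Induction gives (1).

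Let $U$ be the set of exponent vectors $u=(u_{ij})$ of the monomials of $1+g$. Then $0\in U$, and every other member has $\sum_{i<j}u_{ij}=p$. By (1), the polynomial $1+g$ vanishes when, for a fixed $i$, all the $X_{ij}$ are set to 1. In other words:

$(*)$ For every $i$, each choice of the entries on the pairs not containing $i$ extends to an even number of members of $U$.

*Step 2: sharing a member of $U$.* Take an odd prime $\rho>p$. Give coordinate $i$ the data $d_i$, consisting of a vector $\theta_i\in\mathbb F_\rho^U$ and scalars $o_{ij}\in\mathbb F_\rho$ for $j\ne i$. With $\theta=\sum_i\theta_i$, consider the equations

$$
\sum_{u\in U}\theta(u)=1,\qquad \theta(u)\theta(u')=0\ \ (u\ne u'),\qquad
o_{ij}+o_{ji}=\sum_{u\in U}u_{ij}\theta(u)\ \ (i<j). \tag{2}
$$

They say that $\theta$ is the unit vector of some $u\in U$, and that $o_{ij}+o_{ji}=u_{ij}$. For each $u$, the number of solutions is a power of $\rho$.

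Every monomial in (2) involves the data of at most two coordinates. So the system can be written as $\sum_{i<j}F_{ij}(d_i,d_j)=0$, where the $F_{ij}$ take values in some $\mathbb F_\rho^L$.

*Step 3: making the constraints pairwise.* Let $\Gamma_i$ consist of all $z_i=(d_i,(\mu_{ij})_{j\ne i})$ with $\mu_{ij}\in\mathbb F_\rho^L$ and $\sum_j\mu_{ij}=0$. Define $\mathcal Z$ by

$$\mu_{ij}+\mu_{ji}=F_{ij}(d_i,d_j)\qquad(i<j). \tag{3}$$

This gives i). Summing (3) over all pairs gives (2), so each $z\in\mathcal Z$ determines a member $u(z)$ of $U$.

For ii), consider the line in direction $i$ through a point $z\in\mathcal Z$. For any $z'\in\mathcal Z$ on this line, $u(z')$ agrees with $u(z)$ on the pairs not containing $i$. Conversely, take any $u'\in U$ that agrees with $u(z)$ on these pairs. Exactly one $d_i$ gives a solution of (2) with this $u'$, and (3) then determines the $\mu_{ij}$. Their sum is zero, because the $F_{jl}$ sum to zero and so do the masks of every other coordinate. Hence the points of $\mathcal Z$ on the line correspond bijectively to these $u'$. Their number is even by $(*)$.

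For iii), let $f_{ij}$ be $1/p$ times the representative of $o_{ij}+o_{ji}$ in $\{0,\dots,\rho-1\}$. On $\mathcal Z$ we have $f=0$ if $u(z)=0$, and $f=1$ otherwise.

As the masks vary, the left hand sides of (3) range over all families with total zero. This is because the masks at $i$ can transfer any vector between two pairs containing $i$. Thus every solution of (2) has the same number of extensions to $\mathcal Z$, and this number is a power of $\rho$. It follows that $f=0$ at an odd number of points. Since $|\mathcal Z|$ is even by ii), we obtain iii). ∎

We now transfer this construction to $\mathcal E$. Call two variables adjacent if they lie in a common member of $\mathcal E$. A *bramble* is a list $A_1,\dots,A_N$ of nonempty connected subsets of $V$, any two of which are met by a common member of $\mathcal E$.

**Proposition 3** *Given a bramble with $N\ge2$, there are sets $\Sigma_v$ of size bounded in terms of $N$, a set $\mathcal Z^*\subseteq\prod_v\Sigma_v$, and a rational-valued function $f(\sigma)=\sum_{e\in\mathcal E}f_e(\sigma_e)$ such that*

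*i) $\sigma\in\mathcal Z^*$ whenever, for every $e\in\mathcal E$, the restriction $\sigma_e$ lies in the projection $\mathcal Z^*_e$ of $\mathcal Z^*$ onto $e$,*

*ii) if $T\subseteq V$ misses some $A_i$, every fibre of the projection of $\mathcal Z^*$ onto $T$ has even size,*

*iii) on $\mathcal Z^*$, the function $f$ takes only the values 0 and 1, and its sum is odd.*

Proof. Take $\mathcal Z$ from Proposition 2, and let $\Sigma_v=\prod_{i:v\in A_i}\Gamma_i$, an empty product being a singleton. Let $\mathcal Z^*$ be the image of $\mathcal Z$ under the injection given by $\sigma_v=(z_i)_{i:v\in A_i}$.

Suppose that $\sigma$ satisfies the hypothesis of i). Adjacent variables of $A_i$ then carry the same element of $\Gamma_i$. By connectivity, $\sigma$ comes from some $z\in\prod_i\Gamma_i$. Each pair $(z_i,z_j)$ can be read from a single $\sigma_e$, so it satisfies its constraint. This proves i).

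In ii), each fibre corresponds to the intersection of $\mathcal Z$ with a union of lines in direction $i$. For iii), assign each term $f_{ij}$ to a member of $\mathcal E$ meeting both $A_i$ and $A_j$. ∎

A *colouring* $\xi$ is a family of maps $\xi_v:D_v\to\Sigma_v$, applied coordinatewise. We say that $\xi$ *excludes* $b$ if

$$
b_{e,\alpha}=0\ \text{ whenever }\xi(\alpha)\notin\mathcal Z^*_e,
\qquad\text{and}\qquad
\sum_{e,\alpha}f_e(\xi(\alpha))\,b_{e,\alpha}\in\tfrac12+Z. \tag{4}
$$

**Observation 2.** If some colouring excludes $b$, then $(P)$ is infeasible. Indeed, by the first condition and Proposition 3 i), every column used in a solution has $\xi(y)\in\mathcal Z^*$. The sum in (4) then equals $\sum_yf(\xi(y))\lambda_y$, which is an integer.

The right hand sides excluded by any one colouring can be ruled out with a single aggregated variable. The colouring must therefore be chosen after $\Phi$ is known. This is the purpose of the next section.

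## 4 Sunflowers in Binary Codes

A *word* on $Y=\prod_vD_v$ is a function $Y\to\mathbb F_2$, and a *code* is a linear space of words. Words on a subset of $Y$ are extended by zero. A *slice* is a set $\{y:y_v=a\}$, and a *box* is a product of subsets of the $D_v$. For two boxes we write $B\vee R=\prod_v(B_v\cup R_v)$.

We first show that, on passing to a slightly more constrained code, any slice of a word can be completed to a word with controlled support. The counting step is an exchange argument of the kind used in the sampling lemma of Gärtner and Welzl [10].

**Proposition 4** *Let $C$ be a code of codimension $r$ on $Y$, where all $|D_v|$ are even. Then each $D_v$ can be split into halves $D'_v$ and $R_v$, and there is a code $C'\subseteq C$ on $Y'=\prod_vD'_v$, such that*

*i) $C'$ has codimension at most $(1+n2^n)r$ in $\mathbb F_2^{Y'}$,*

*ii) if $c\in C'$, $H$ is a slice meeting $Y'$, and $c1_H$ is supported in a box $B\subseteq Y'$, then some $c'\in C$ supported in $B\vee R$ agrees with $c$ on $H$. Here $R=\prod_vR_v$.*

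Proof. Fix a linear order $<$ on $Y$, and choose the halves $R_v$ independently and uniformly at random. The *type* of a point $y$ is the set $\{v:y_v\notin R_v\}$. Let $\prec$ order the points by the size of their type, with ties broken by $<$.

Call $y$ *reducible* if some $c_y\in C$ is supported in $\{y\}\vee R$ and has $y$ as the $\prec$-last point of its support. Otherwise call $y$ *free*.

We claim that, for each $I\subseteq V$, the expected number of free points of type $I$ is at most $r$. Choose $a\in\prod_{v\in I}D'_v$ uniformly. Form the box $R^+$ by adding $a_v$ to $R_v$ for each $v\in I$. The pair $(R^+,a)$ determines $R$. Given $R^+$, the vector $a$ is uniform on $\prod_{v\in I}R^+_v$.

Let $F(R^+,a)$ be the set of points with $y_I=a$ that are free and of type $I$ for this $R$. For fixed $R^+$, these sets are disjoint subsets of $R^+$.

Their union supports no nonzero word of $C$. Suppose that it did, and let $y\in F(R^+,a)$ be the $<$-last point of the support. For the corresponding $R$ we have $\{y\}\vee R=R^+$, and all points of $R^+$ have type contained in $I$. So $y$ is also the $\prec$-last point, contradicting the fact that it is free.

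The union therefore has at most $r$ points, and

$$\mathbb E\,|F(R^+,a)|\le r\Big/\prod_{v\in I}(|R_v|+1).$$

Multiplying by the number $\prod_{v\in I}|R_v|$ of choices of $a$ given $R$ proves the claim. We now fix a choice of $R$ with at most $2^nr$ free points, and fix the words $c_y$.

Given a word $c$ on $Y'$ and a slice $H$ meeting $Y'$, construct $c'$ by elimination. Start with $c'=0$, and visit the reducible points $y$ of $H$ in decreasing $\prec$-order. Whenever $c'(y)\ne c(y)$, add $c_y$ to $c'$. The result lies in $C$, depends linearly on $c$, and agrees with $c$ at all reducible points of $H$.

If $c1_H$ is supported in $B$, then $c'$ remains supported in $B\vee R$ throughout. Indeed, by induction each point $y$ at which we make a correction lies in $B\vee R$, and then $\{y\}\vee R\subseteq B\vee R$.

Let $C'$ consist of the words $c\in C$ supported in $Y'$ for which, for every such $H$, the resulting $c'$ also agrees with $c$ at the free points of $H$. This gives ii). As each free point lies in $n$ slices, $C'$ is defined in $\mathbb F_2^{Y'}$ by at most $r+n2^nr$ linear equations. ∎

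For $s\ge1$, put

$$J=ns^n,\qquad \delta=\big(2^n(1+n2^n)\big)^{-J}.$$

**Proposition 5** *Suppose that every $|D_v|$ is divisible by $2^J$, and that $C$ has codimension less than $\delta|Y|$. Then there are a point $x\in Y$, a word $\eta$ with $\eta(x)=1$, and for each $v$ pairwise disjoint sets $P_{v,1},\dots,P_{v,s}\subseteq D_v\setminus\{x_v\}$, such that*

$$\eta1_{B_\sigma}\in C\quad\text{for all }\sigma\in\{1,\dots,s\}^V,\qquad\text{where } B_\sigma=\prod_v\big(P_{v,\sigma_v}\cup\{x_v\}\big).$$

Proof. Start with $(Y^0,C^0)=(Y,C)$, and apply Proposition 4 $J$ times. Application $j$ produces a code $C^j\subseteq C^{j-1}$ on $Y^j$, and a box $R^j$ with $Y^{j-1}=Y^j\vee R^j$. The codimension of $C^J$ is less than $2^{-nJ}|Y|=|Y^J|$.

We can thus choose a nonzero word $c_{(1,\dots,1)}\in C^J$ and a point $x$ in its support. Initially let $P_{v,1}$ be side $v$ of $Y^J$ with $x_v$ removed, and let the other sets $P_{v,i}$ be empty. These sets, which we call petals, will only grow.

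Let $H_v=\{y:y_v=x_v\}$, and let $\sigma[v]$ be $\sigma$ with entry $v$ replaced by 1. In lexicographic order of $\sigma$, we construct words $c_\sigma$ supported in $B_\sigma$ with

$$c_\sigma=c_{\sigma[v]}\quad\text{on }H_v,\qquad\text{for all }v. \tag{5}$$

The construction uses the applications of Proposition 4 in the reverse order $j=J,J-1,\dots$, each at most once. Just before application $j$ is used, all words constructed so far lie in $C^j$, and all petals lie in the sides of $Y^j$.

To construct $c_\sigma$, start with $c=0$, and treat in turn the coordinates $v$ with $\sigma_v\ne1$. Suppose that $c$ is supported in $B_\sigma$, and equals $c_{\sigma[u]}$ on $H_u$ for each $u$ already treated. Put $d=c+c_{\sigma[v]}\in C^j$.

Since $B_\sigma\cap H_v=B_{\sigma[v]}\cap H_v$, the word $d1_{H_v}$ is supported in $B_\sigma$. It also vanishes on $H_u$ for each treated $u$, because on $H_u\cap H_v$ the earlier cases of (5) give

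$$c=c_{\sigma[u]}=c_{\sigma[u][v]}=c_{\sigma[v]}.$$

So $d1_{H_v}$ is supported in the box $B$ obtained from $B_\sigma$ by deleting $x_u$ from side $u$ for each treated $u$.

Proposition 4 provides $c'\in C^{j-1}$, supported in $B\vee R^j$ and equal to $d$ on $H_v$. As $x_u\notin R^j_u$, this word vanishes on $H_u$ for each treated $u$. Replace $c$ by $c+c'$, and add $R^j_u$ to the petal $P_{u,\sigma_u}$ for every $u\in V$. The petals remain disjoint, the earlier conditions still hold, and now $c=c_{\sigma[v]}$ on $H_v$.

When all these coordinates have been treated, set $c_\sigma=c$. Altogether at most $ns^n=J$ steps are needed.

Finally, let $y\in B_\sigma\cap B_\tau$. Then $y\in H_v$ whenever $\sigma_v\ne\tau_v$. Replacing these entries by 1, one at a time, and using (5), we get $c_\sigma(y)=c_\tau(y)$. So there is a single word $\eta$ with $\eta1_{B_\sigma}=c_\sigma$ for all $\sigma$, and it has $\eta(x)=1$. ∎

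## 5 Lower Bounds for Aggregation and Branching

We use the duality theorem of Seymour and Thomas [24]: a graph of treewidth $t$ has a family of connected vertex sets, any two of which intersect or are joined by an edge, such that every vertex set meeting all of them has at least $t+1$ elements.

Let $s$ bound the sizes of the sets $\Sigma_v$ in Proposition 3 for all $2\le N\le2^n$. Define $J$ and $\delta$ as above, take a power of two $k_0\ge\max\{2^J,2n/\delta\}$, and set

$$c_n=\frac{\delta}{2^{n+1}k_0^{\,n}}.$$

**Proposition 6** *Suppose that $m<c_n\omega$. Then one can choose $\mathcal Z^*$ and $f$ as in Proposition 3, with $N\le2^n$, so that the following holds. For every $\Phi:Y\to Z^r$ with $m+r<c_n\omega$, there is a $\lambda\in\{0,\frac12\}^Y$ such that $Q\lambda$ and $\Phi\lambda$ are integer and some colouring excludes $Q\lambda$.*

Proof. *Step 1: the bramble.* Let $V'=\{v:k_v\ge k_0\}$. For $v\in V'$, let $k'_v$ be the largest power of two not exceeding $k_v$. For other $v$, let $k'_v=1$. Fix a box $Y'\subseteq Y$ with these side lengths, and let $\omega'$ be the value of $\omega$ for them. Then $\omega\le k_0^n\omega'$, so

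$$c_n\omega\le\delta\omega'/2^{n+1}. \tag{6}$$

In particular $\omega'>1$, and $V'$ is nonempty.

Form a graph with $\log_2k'_v$ copies of each $v$, two copies being adjacent if their originals lie in a common member of $\mathcal E$. Let $t$ be its treewidth. In an optimal tree decomposition of this graph, place $v$ in every bag that contains all its copies. Every clique lies in a bag, and a nonempty intersection of subtrees is a subtree, so this gives a tree decomposition of $\mathcal E$. Hence $\omega'\le2^{t+1}$.

Apply the theorem of Seymour and Thomas, and replace copies by their originals. After removing duplicates, we obtain a bramble $A_1,\dots,A_N\subseteq V'$ with $N\le2^n$. If $N=1$, list its member twice. Every set $T$ meeting all the $A_i$ has $k'(T)\ge2^{t+1}\ge\omega'$. Take $\mathcal Z^*$ and $f$ from Proposition 3 for this bramble. They do not depend on $\Phi$.

*Step 2: the code.* Regard $Y'$ as a product over $V'$, and let $\Psi(y)\in\mathbb F_2^{m+r}$ be $(q(y),\Phi(y))$ reduced modulo 2. Let $C$ consist of the words $c$ on $Y'$ such that

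(a) $c$ sums to zero on every line,

(b) for every $T\subseteq V'$ with $k'(T)\ge\omega'$, the vectors $c(y)\Psi(y)$ sum to zero on every set obtained by fixing the coordinates outside $T$.

By (6), the number of these equations is at most

$$\Big(\frac n{k_0}+\frac{2^n(m+r)}{\omega'}\Big)|Y'|<\delta|Y'|.$$

The hypotheses of Proposition 5 only become weaker with fewer coordinates. So, identifying each $\Sigma_v$ with a subset of $\{1,\dots,s\}$, we obtain $x$, $\eta$ and the petals.

*Step 3: the fractional solution.* For $\sigma\in\mathcal Z^*$ and $T\subseteq V'$, define

$$P_\sigma=\prod_{v\in V'}P_{v,\sigma_v},\qquad
F(\sigma,T)=\{y\in B_\sigma:\ y_v=x_v\text{ for }v\in V'\setminus T\}.$$

The boxes $P_\sigma$ are pairwise disjoint, and $F(\sigma,T)$ depends on $\sigma$ only through $\sigma_T$. Expanding the product of the indicators of the petals gives

$$1_{P_\sigma}=\sum_{T\subseteq V'}1_{F(\sigma,T)}\pmod 2. \tag{7}$$

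Condition (a), applied to $\eta1_{B_\sigma}$, shows that $\eta$ sums to zero on $F(\sigma,T)$ when $T\ne\emptyset$. Also $F(\sigma,\emptyset)=\{x\}$. So (7) gives

$$\sum_{y\in P_\sigma}\eta(y)=1\qquad\text{for all }\sigma\in\mathcal Z^*. \tag{8}$$

Next, for every $T\subseteq V'$,

$$\sum_{\sigma\in\mathcal Z^*}\ \sum_{y\in F(\sigma,T)}\eta(y)\Psi(y)=0. \tag{9}$$

If $k'(T)\ge\omega'$, each inner sum vanishes by (b). Otherwise $T$ misses some $A_i$, and the inner sums cancel in pairs by Proposition 3 ii).

Let $S$ be the set of points of $\bigcup_{\sigma\in\mathcal Z^*}P_\sigma$ at which $\eta=1$, and put $\lambda=\frac121_S$. By (7) and (9), $\sum_{y\in S}\Psi(y)=0$. Thus $Q\lambda$ and $\Phi\lambda$ are integer.

For each $i\in\Sigma_v$ give the petal $P_{v,i}$ the colour $i$, and colour the remaining values arbitrarily. Every $y\in S$ has $\xi(y)\in\mathcal Z^*$. By (8), each member of $\mathcal Z^*$ occurs in this way an odd number of times. Hence $\sum_{y\in S}f(\xi(y))$ is odd by Proposition 3 iii), and $\xi$ excludes $Q\lambda$. ∎

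Proposition 6 and Observation 2 show that no $\Phi$ with $m+r<c_n\omega$ is exact. With Proposition 1, this proves Theorem 1.

**Observation 3.** In Proposition 6, the number of subproblems $\sum_y\lambda_y$ can be kept to at most $(m+r+1)/2$. The vectors $(\Psi(y),f(\xi(y)))$ for $y\in S$ sum to $(0,1)$ in $\mathbb F_2^{m+r+1}$, and we may replace them by a linearly independent subfamily with the same sum.

In the algorithm of [27], the branching variables are chosen during the search, and so may depend on the instance. Adding side constraints shows that this freedom does not lower the worst case.

**Theorem 2** *Suppose that $m<c_n\omega$. There is an integer program in the variables $\lambda\ge0$ and $O(m)$ further integer variables, with $O(m)$ constraints involving $\lambda$ only through $Q\lambda$, such that*

*i) its optimal value is 1,*

*ii) its value drops to 0 if integrality of $\lambda$ is replaced by integrality of any collection of fewer than $c_n\omega-m$ integer linear forms in all the variables.*

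*The implied constants depend only on $n$.*

Proof. We let the program choose the colouring. Take $\mathcal Z^*$ and $f$ from Proposition 6. Introduce 0-1 variables $u_{v,a,i}$ for $a\in D_v$ and $i\in\Sigma_v$, nonnegative integer variables $\gamma_{e,\alpha,\tau}$ for $\tau\in\mathcal Z^*_e$, a nonnegative integer variable $t$, and a 0-1 variable $\zeta$. Minimize $\zeta$ subject to

$$
\begin{array}{ll}
\sum_iu_{v,a,i}=1 & \text{for all }v,a\\[2pt]
(Q\lambda)_{e,\alpha}=\sum_\tau\gamma_{e,\alpha,\tau} & \text{for all }e,\alpha\\[2pt]
\gamma_{e,\alpha,\tau}\le|Y|\,u_{v,\alpha_v,\tau_v} & \text{for all }e,\alpha,\tau\text{ and }v\in e\\[2pt]
\sum_{e,\alpha,\tau}f_e(\tau)\gamma_{e,\alpha,\tau}=t+\tfrac12(1-\zeta).
\end{array}
$$

The value 1 is attained with $\lambda=0$. In an integer solution with $\zeta=0$, the colouring defined by $u$ would exclude $Q\lambda$, contrary to Observation 2. This proves i).

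For ii), let $\Phi$ consist of the coefficients of $\lambda$ in the given forms. Take $\lambda$ and $\xi$ from Proposition 6. Let $u$ encode $\xi$, and put $\gamma_{e,\alpha,\tau}=(Q\lambda)_{e,\alpha}$ for $\tau=\xi(\alpha)$, and zero otherwise. With $\zeta=0$, the last equation makes $t$ a nonnegative integer. All the given forms are integer at this point. ∎

**Observation 4.** Suppose that a branch-cut-and-price tree proves optimality for this instance using arbitrary integer disjunctions and split cuts, which include Chvátal-Gomory and mixed integer rounding cuts. Then it uses at least $c_n\omega-m$ distinct linear forms. Otherwise the point in ii) satisfies one side of every disjunction and survives to a leaf, whose bound is then at most 0.

Observation 4 counts distinct forms, however often each is reused. It therefore measures something different from lower bounds on tree size such as that of Gläser and Pfetsch [11].

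We end this section with the case in which $\mathcal E$ is the edge set of a graph $G$ without isolated vertices, and all $k_v=k$. Here we write $\iota(G,k)$.

**Observation 5.** If $G'$ is a minor of $G$ with $h$ vertices, none isolated, then

$$\iota(G,k)\ge\iota(G',k)-\tbinom h2k^2 .$$

To see this, lift each assignment of $G'$ to $G$ by making it constant on the branch sets and fixing the remaining variables. Take the restriction of an exact $\Phi$ for $G$, and add the counts for all pairs of vertices of $G'$. When these are integer, the lifted right hand side is integer, and is thus a sum of columns for $G$. Its zero entries force these columns to be constant on the branch sets. They give the required columns for $G'$.

**Theorem 3** *For every $w\ge2$ there are constants $a_w>0$ and $\kappa_w$ such that, for every graph $G$ of treewidth $w$ with $n$ vertices, none isolated, and every $k\ge\kappa_w$,*

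$$a_wk^{w+1}\le\iota(G,k)\le nk^{w+1}.$$

*Consequently, on a class of such graphs, $\iota(G,k)$ is bounded by a polynomial in $n$ and $k$ if and only if the class has bounded treewidth.*

Proof. By Lagergren [16], the size of a minor-minimal graph of treewidth $w$ is bounded in terms of $w$. Let $G'$ be such a minor of $G$, with $h$ vertices. Theorem 1 and Observation 5 give

$$\iota(G,k)\ge c_hk^{w+1}-2\tbinom h2k^2 .$$

The first term dominates because $w\ge2$. The upper bound is Proposition 1, which also covers $w=1$. If the treewidth in a class is unbounded, any proposed polynomial is exceeded by fixing a graph of large enough treewidth and letting $k$ grow. ∎

## 6 The Case of 0-1 Variables

Theorem 3 requires $k$ to be large in terms of $w$. For $k=2$ we have a weaker bound. Its proof uses the modular argument of Frankl and Wilson [9], in a form related to the rank bounds of Lubetzky and Stav [17]. The passage through planar gadgets and grid minors is in the spirit of [1].

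**Theorem 4** *There is an $\varepsilon>0$ such that $\iota(G,2)\ge2^{w^\varepsilon}$ for every graph $G$ without isolated vertices whose treewidth $w$ is sufficiently large.*

Proof. Let $p\ge2$ be a power of two, and put $\ell=2p-1$ and $X=\{1,\dots,8\}^\ell$. Take a NAND circuit that reads a point of $X$ in binary, and computes the indicators of all assignments to all triples of coordinates. Replacing crossings by planar gadgets [13], we may take it to be planar and of size $p^{O(1)}$.

Form a graph $G'$ with a vertex for each input and each branching point of a wire, a triangle for the three terminals of each gate, and an edge for each wire segment. This graph is planar. Add up the penalties $(a-a')^2$ over the wire segments with ends $a,a'$, and

$$aa'+(1-a'')(3-2a-2a')$$

over the gates with inputs $a,a'$ and output $a''$. The total is a nonnegative linear function of the column. It vanishes exactly at the correct computations, which we identify with the points of $X$.

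Let $\Phi$ be a map for $G'$ with $m+r<2^p$. We seek a nonempty $S\subseteq X$ such that $(q,\Phi)$ has even sum over the intersection of $S$ with every subcube obtained by fixing $p-1$ coordinates. Such a set exists, as the number of equations over $\mathbb F_2$ is

$$\tbinom{2p-1}{p-1}\,8^{p-1}(m+r)<4^p\,8^{p-1}\,2^p=|X|.$$

Pick $x\in S$, and let $s(y)$ be the number of coordinates in which $y$ agrees with $x$. Summing over the subcubes containing $x$ shows that

$$\sum_{y\in S}\tbinom{s(y)}{p-1}\,(q(y),\Phi(y))$$

is even. By Lucas' theorem, the coefficient is odd exactly when $s(y)\in\{p-1,\ell\}$. Put $\lambda_y=\frac12$ at these points of $S$, and zero elsewhere. Then $Q\lambda$ and $\Phi\lambda$ are integer.

Consider any $\lambda'\ge0$ with $Q\lambda'=Q\lambda$. The penalty forces its support to lie in $X$. On $X$, every polynomial of degree at most three in $s$ is a linear function of the column. The nonnegative polynomial $(s-p+1)^2(\ell-s)$ therefore forces $s\in\{p-1,\ell\}$ on the support. The polynomial $(s-p+1)/p$ then gives $\lambda'_x=\frac12$. So $\Phi$ is not exact, and

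$$\iota(G',2)\ge2^p-p^{O(1)}.$$

Every planar graph with $h$ vertices is a minor of a square grid of side $O(h)$ [21]. Every graph of treewidth $w$ has a square grid minor of side $\Omega(w^\beta)$, for an absolute constant $\beta>0$ [6]. Thus $G'$ is a minor of $G$ for some $p\ge w^{\Omega(1)}$, and Observation 5 completes the proof. ∎

## 7 Further Remarks

Theorem 1 has an algebraic reading. Suppose that a normal affine semigroup of rank $d$ maps onto the semigroup generated by the columns. Choosing a preimage of each column, written in a basis of the lattice of that semigroup, gives an exact $\Phi$. So $d\ge\iota$. Also $d\ge\operatorname{rank}Q\ge m/2^n$. Conversely, the proof of Proposition 1 shows that the bag indicators generate a normal semigroup. The least possible rank is therefore $\Theta(\omega)$, for every hierarchical model on a fixed number of variables.

The restriction to aggregated formulations is essential. By Eisenbrand and Shmonin [8], a feasible master with 0-1 columns has a solution with $O(m\log m)$ distinct columns. Indexing these columns, and writing their multiplicities in binary, gives a formulation of size polynomial in $n$, $m$ and the encoding length of $b$. That formulation brings back the symmetry which aggregation removes. Our lower bounds also use large numbers of identical subproblems and suitably chosen right hand sides. A particular instance may need far fewer integer variables.

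Two questions remain. First, the constant $c_n$ obtained here is extremely small, and we do not know whether the bound of Theorem 4 can be raised to $2^{\Omega(w)}$. Second, if most local combinations of values are forbidden in advance, the master has few rows, and different columns may be best served by different tree decompositions. It would be interesting to find the width parameter that governs this sparse case.
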